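# The Price of Orthogonality in Variable-Basis and Neural-Network Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The unit ball in variation with respect to half-spaces and Barron's spectral ball are approximated to accuracy $\varepsilon$ by networks with $\lceil\varepsilon^{-2}\rceil$ units, whatever the number $d$ of variables. It is shown that no orthonormal variable basis shares this property. For the Gaussian measure, the logarithm of the number of terms needed in the best orthonormal basis is determined asymptotically, for all vanishing accuracies that are not exponentially small. At coarse accuracies it is the same as for the best fixed basis. At finer ones, the number of terms is $(e/2)^{d+o(d)}$. The lower bound with base $e/2$ extends to the ball, to the cube, and to the translates of any square-integrable function.**

***Index Terms*—Best orthonormal basis, complexity of neural networks, curse of dimensionality, uncertainty principle, variable-basis approximation.**

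## I. INTRODUCTION

In control, identification, and pattern recognition, feedforward networks approximate mappings of many variables with a moderate number of units. The usual explanation is that a network adapts its basis functions to the target, whereas a linear method fixes them in advance.

Two kinds of results support this explanation. Maurey (see [1]), Jones [2], and Barron [3] proved that functions of bounded variation with respect to a set of units are approximated by $n$ units at the rate $O(1/\sqrt n)$, in any dimension $d$. Barron [3] also proved that, on his class of functions on the cube, every $n$-dimensional subspace has a worst case error of order at least $d^{-1}n^{-1/d}$. Further lower bounds for fixed bases were given by Kůrková and Sanguineti [4], Siegel and Xu [5], and Wu and Long [6].

The simplest variable bases are the orthonormal ones, where one keeps the $n$ largest coefficients. Mhaskar and Micchelli [7] used them to derive dimension-independent bounds for networks. Kůrková, Savický, and Hlaváčková [8] and Kůrková and Sanguineti [9] computed the exact worst case error on $l_1$ balls. As noted in [9], this analysis does not apply to nonorthogonal units such as perceptrons. Could some orthonormal basis nevertheless do the work of the perceptrons? This is an instance of the best-basis problem (see DeVore [10]). In two variables, Donoho's orthonormal ridgelets [11] suggest a positive answer.

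The standard lower bounds valid for all orthonormal bases, due to Kashin [12] and Donoho [13], embed a cube into the class of functions. The recent comparisons of approximation schemes by Mao and Xu [14] and by Elbrächter and Petersen [15] use metric entropy. The logarithms of the covering numbers of our classes are polynomial in $d$ and $1/\varepsilon$, so neither tool can reveal an exponential dependence on $d$.

We solve the best-basis problem for these classes, on the logarithmic scale, for Gaussian inputs. For example, to approximate the unit ball in variation with respect to half-spaces to accuracy $1/d$,

- a perceptron network needs at most $d^2$ units;
- the best orthonormal variable basis needs $(e/2)^{d+o(d)}$ terms;
- the best fixed basis needs $d^{(3/2+o(1))d}$ terms.

Our lower bounds use Beckner's inequality [16] to sharpen an uncertainty principle of the Donoho–Stark type [17]. The matching bases are built by sampling from the Christoffel density, as in weighted least squares [18], and then orthogonalizing. A similar sampling argument underlies Winter's compression of quantum measurements [19].

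Section II fixes the notation and recalls the known upper bounds. Section III states the results, Section IV discusses them, and Section V contains the proofs.

## II. PRELIMINARIES

### A. Feedforward Neural Networks

Errors are measured in the real space $L_2(\mu)$, where $\mu$ is a probability measure on $\mathbb R^d$ with a density. The standard Gaussian measure is denoted by $\gamma$. We consider Heaviside perceptrons and weighted trigonometric units,

$$H_d=\{\vartheta(v\cdot x+b):|v|=1,\ b\in\mathbb R\},\qquad T_d=\left\{\frac{\cos(\omega\cdot x+b)}{1+|\omega|}:\omega\in\mathbb R^d,\ b\in\mathbb R\right\},$$

where $\vartheta$ is the indicator of $[0,\infty)$.

For a set $G$, the *unit ball in $G$-variation* is $B(G)=\operatorname{cl}\operatorname{conv}(G\cup-G)$. Perceptrons with any nondecreasing sigmoidal activation and unrestricted input weights generate the same ball as $H_d$. The ball $B(T_d)$ is the closure of Barron's class of real functions $\int e^{i\omega\cdot x}dF(\omega)$ with $\int(1+|\omega|)\,d|F|\le1$.

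We also use *plane waves* in $L_2(\gamma)$ and *Gaussian radial units* in $L_2(\mathbb R^d)$,

$$c_\omega(x)=\cos(\omega\cdot x)+\sin(\omega\cdot x),\qquad \psi_\omega(\xi)=(2/\pi)^{d/4}e^{-|\xi-\omega|^2}.$$

Both families have dense span, and both have inner products $e^{-|\omega-\omega'|^2/2}$. Hence a unitary operator maps $c_\omega$ to $\psi_\omega$ for all $\omega$, and we may use either model. Note that $\|c_\omega\|=1$ and $\|c_\omega-c_{\omega'}\|\le|\omega-\omega'|$. Moreover, $\cos(\omega\cdot x+b)$ is a combination of $c_\omega$ and $c_{-\omega}$ whose coefficients have absolute sum at most $1$.

### B. Fixed and Variable Bases

Let $\operatorname{span}_nG$ be the set of linear combinations of at most $n$ elements of $G$. We write $\|f-M\|$ for the distance from $f$ to a set $M$, and $\delta(Y,M)=\sup_{f\in Y}\|f-M\|$ for the *deviation* of $Y$ from $M$.

*Theorem 1 ([1]–[3]):* If $G$ lies in the unit ball of a Hilbert space, then $\delta(B(G),\operatorname{span}_nG)\le1/\sqrt n$.

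For an orthonormal basis $E=\{g_j\}$, let $\|f\|_{1,E}=\sum_j|\langle f,g_j\rangle|$.

*Theorem 2 ([9, Theorem 3]):* For every $f$, $\ \|f-\operatorname{span}_nE\|\le\|f\|_{1,E}/(2\sqrt n)$.

For an orthonormal set $E$, let $[f]_n$ be the largest norm of an orthogonal projection of $f$ onto the span of $n$ elements of $E$. It is a seminorm, and

$$\|f-\operatorname{span}_nE\|^2=\|f\|^2-[f]_n^2. \tag{1}$$

Let $n_{\rm fix}(G,\varepsilon)$ be the least dimension of a subspace $W$ with $\delta(B(G),W)\le\varepsilon$. Let $n_{\rm orth}(G,\varepsilon)$ be the least $n$ such that $\delta(B(G),\operatorname{span}_nE)\le\varepsilon$ for *some* orthonormal basis $E$. The basis may depend on $G$, $d$, and $\varepsilon$.

## III. TIGHT BOUNDS FOR THE BEST ORTHONORMAL BASIS

For $\nu\ge1$ and $r\ge0$, define

$$S(\nu)=\frac{\nu+1}2\ln\frac{\nu+1}2-\frac{\nu-1}2\ln\frac{\nu-1}2,\qquad \Theta(\nu)=S(\nu)-\ln\nu,\qquad \nu(r)=\sqrt{1+\frac{4r^2}d}.$$

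Since $S'(\nu)=\frac12\ln\frac{\nu+1}{\nu-1}>1/\nu$, both $S$ and $\Theta$ increase from $0$. Moreover,

$$S(\nu)\sim\Theta(\nu)\sim\frac{\nu-1}2\ln\frac1{\nu-1}\quad(\nu\to1),\qquad \Theta(\nu)\to\ln\frac e2\quad(\nu\to\infty). \tag{2}$$

Our first theorem gives a sharp threshold for plane waves. A quantity depending on $d$ is called *negligible* if it is $O(r^{-A})$ for every fixed $A$.

*Theorem 3:* Let $d\to\infty$ and $r=r(d)\to\infty$, with $\ln r=o(d)$. Put $\nu=\nu(r)$ and fix $\eta\in(0,1)$. In $L_2(\gamma)$ the following hold.

i) There are orthonormal bases $E$ and integers $n\le e^{(1+\eta)d\Theta(\nu)}$ such that $\sup_{|\omega|\le r}\|c_\omega-\operatorname{span}_nE\|$ is negligible.

ii) For any orthonormal bases $E$ and any $n\le e^{(1-\eta)d\Theta(\nu)}$, the mean of $[c_\omega]_n$ over the sphere $|\omega|=r$ is negligible.

iii) Both statements hold with $S$ in place of $\Theta$ if $\operatorname{span}_nE$ is replaced by an $n$-dimensional subspace $W$, and $[f]_n$ by the norm of the projection $P_Wf$.

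The main result transfers this threshold to the two balls.

*Theorem 4:* Let $d\to\infty$ and $\varepsilon=\varepsilon(d)\to0$, with $\ln(1/\varepsilon)=o(d)$. Put

$$\Omega=\frac1{\pi\sqrt{2\pi}\,\varepsilon^2}\ \text{ if }G=H_d,\qquad \Omega=\frac1{\sqrt2\,\varepsilon}\ \text{ if }G=T_d.$$

Then, in $L_2(\gamma)$,

$$\ln n_{\rm orth}(G,\varepsilon)\sim d\,\Theta(\nu(\Omega)),\qquad \ln n_{\rm fix}(G,\varepsilon)\sim d\,S(\nu(\Omega)).$$

Together with (2), this gives two regimes. They meet at accuracy of order $d^{-1/4}$ for $H_d$ and $d^{-1/2}$ for $T_d$.

*Corollary 1:* Under the assumptions of Theorem 4,

i) if $\Omega^2/d\to0$, then $\ln n_{\rm orth}\sim\ln n_{\rm fix}\sim\Omega^2\ln(d/\Omega^2)$;

ii) if $\Omega^2/d\to\infty$, then $n_{\rm orth}=(e/2)^{d+o(d)}$, whereas $\ln n_{\rm fix}\sim\frac d2\ln(\Omega^2/d)$.

The lower bound with base $e/2$ is not special to Gaussians.

*Theorem 5:* Let $\psi$ be a unit vector of the real or complex space $L_2(\mathbb R^d)$, and let $b>0$ be such that the norm of $\psi$ outside $[-b,b]^d$ is at most $1/4$. For every orthonormal set $E$ and every positive integer $n\le(e/2)^de^{-9d^{1/3}}$, there is $a\in[-bd,bd]^d$ with

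$$\|\psi(\cdot-a)-\operatorname{span}_nE\|\ge\sqrt3/2.$$

The base $e/2$ cannot be increased. To see this, take $\psi=\psi_0$ and $b=2\sqrt d$, and apply Theorem 3 i) with $r=2d^2$.

*Corollary 2:* Suppose that $\int(v\cdot x)^2d\mu\le1$ for all unit vectors $v$. Suppose also that shifting the density of $\mu$ by $t$ along any coordinate axis changes it by at most $J|t|$ in $L_1$. Then, for $G=H_d$ and $G=T_d$, every orthonormal basis $E$ of $L_2(\mu)$, and every positive integer $n\le(e/2)^de^{-10d^{1/3}}$,

$$\delta(B(G),\operatorname{span}_nE)\ge\frac1{400\,(1+Jd^{5/2})}.$$

One may take $J=1$ for the uniform measure on $[-1,1]^d$, and $J=2\sqrt d$ for the uniform measure on the unit ball. At the upper end of this range of $n$, Theorem 1 gives networks an exponentially small error.

## IV. DISCUSSION

A variable basis alone does not account for the dimension-independent performance of networks. By Corollary 1 i), at coarse accuracies the freedom to select terms from an orthonormal basis does not even change the leading term of $\ln n$. At finer accuracies it removes the factor $\ln(\Omega^2/d)$ from the exponent, but the factor $d$ remains.

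Our results also measure the reach of the orthonormal theory of [7]–[9]. In the regime of Corollary 1 ii), consider the least radius of an $l_1$ ball, in any orthonormal basis, that approximates $B(G)$ within $\varepsilon$. This radius is $(e/2)^{d/2+o(d)}$. The lower bound follows from Theorems 2 and 4, and the upper bound from the proof of Theorem 4.

The exponent has an information-theoretic meaning. The quantity $S(\nu)$ is the von Neumann entropy, per variable, of a Gaussian mixture of the states $\psi_\omega$ (see Holevo [20]). The quantity $\ln\nu$ is the Shannon information about $\omega$ in a sample from the density $\psi_\omega^2$. A fixed basis pays the whole entropy, and an orthonormal variable basis saves exactly the Shannon information.

Our optimal bases are obtained by a random construction and depend on the accuracy. We have not determined the exact exponents for the cube or the ball, nor for exponentially small errors.

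## V. PROOFS

### A. Auxiliary Results

We use the unitary Fourier transform $\hat u(y)=(2\pi)^{-d/2}\int u(\omega)e^{-iy\cdot\omega}d\omega$, and write $|A|$ for volume. Let $0<\beta\le1/4$, $1/p=1/2+\beta$, and $1/q=1/2-\beta$. Beckner's inequality [16] states that

$$\|u\|_q\le\left[(2\pi)^{-\beta}\big(p^{1/p}/q^{1/q}\big)^{1/2}\right]^d\|\hat u\|_p.$$

The logarithm of the bracket vanishes at $\beta=0$. Its derivative is $-\ln(\pi e)-\frac12\ln(1-4\beta^2)\le-\ln(\pi e)+3\beta^2$. Hence

$$\|u\|_q\le(\pi e)^{-\beta d}e^{\beta^3d}\|\hat u\|_p. \tag{3}$$

Splitting $\hat u$ along a set $B$ and applying Hölder's inequality on $A$ and on $B$, we obtain

$$\|1_Au\|_2\le\|1_{B^c}\hat u\|_2+\left(\frac{|A||B|}{(\pi e)^d}\right)^{\beta}e^{\beta^3d}\|u\|_2. \tag{4}$$

We need four other standard facts.

- **(F1)** A polynomial of degree at most $K$ in Gaussian variables satisfies $\|P\|_4\le3^{K/2}\|P\|_2$ [21, Ch. 5].
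- **(F2)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F3)** If $Z$ is a sum of independent variables with values in $[0,L]$, then $\Pr(Z>2\,\mathbb EZ+y)\le e^{-y/L}$.
- **(F4)** If $Z$ is a sum of independent positive semidefinite $D\times D$ matrices of norm at most $L$, and $\mathbb EZ=I$, then $\Pr(\|Z-I\|>t)\le2De^{-t^2/(3L)}$ for $0<t<1$ [22].

*Lemma 1:* Let $\nu>1$ and $0<\eta<1$. Put $s=\frac12\sqrt{\nu^2-1}$, $m=\frac d2(1-1/\nu)$, $S=S(\nu)$, and $S_*=\min(S,1)$.

i) There is a rotation-invariant subspace $V\subset L_2(\mathbb R^d)$ with $\dim V\le e^{d(S+\eta S_*)}$ such that $\|\psi_\omega-V\|^2\le e^{-\eta^2m/6}$ whenever $|\omega|\le s\sqrt d$.

ii) If $\omega\sim N(0,s^2I)$, then every subspace $W$ satisfies
$$\mathbb E\|P_W\psi_\omega\|^2\le e^{-d(S-\eta S_*)}\dim W+e^{-\eta^2m/2}.$$

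*Proof:* Put $k=(\nu-1)/2$ and $\lambda=k/(k+1)$. Then

$$m=dk/\nu,\qquad S=-\ln(1-\lambda)+k\ln(1/\lambda),\qquad k\ln(1/\lambda)\le S_*.$$

The numbers $p_\alpha=(1-\lambda)^d\lambda^{|\alpha|}$, $\alpha\in\mathbb N_0^d$, sum to $1$.

Let $h_\alpha$ be the orthonormal Hermite functions with Gaussian factor $e^{-|\xi|^2/\nu}$. For $0<z<1$ and $\tau=(1-z)/(1+z)$, Mehler's formula reads

$$\sum_\alpha z^{|\alpha|}h_\alpha(\xi)h_\alpha(\xi')=\left(\frac{(1+\tau)^2}{2\pi\nu\tau}\right)^{d/2}\exp\left(-\frac{\tau|\xi+\xi'|^2+\tau^{-1}|\xi-\xi'|^2}{2\nu}\right). \tag{5}$$

i) Let $V$ be spanned by the $h_\alpha$ with $|\alpha|\le K=(1+\eta)kd$. It is rotation-invariant. These indices have $p_\alpha\ge e^{-d(S+\eta S_*)}$, which bounds $\dim V$. Integrating (5) against $\psi_\omega(\xi)\psi_\omega(\xi')$ gives

$$\sum_\alpha z^{|\alpha|}\langle\psi_\omega,h_\alpha\rangle^2=\left(\frac{(1+\tau)^2}{(1+\nu\tau)(1+\tau/\nu)}\right)^{d/2}\exp\left(-\frac{2\tau|\omega|^2}{\nu+\tau}\right). \tag{6}$$

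The first fraction equals $(1-\lambda^2)/(1-\lambda^2z^2)$, and the exponent has its only pole at $z=-1/\lambda$. So (6) holds for $|z|<1/\lambda$.

Take $\tau=-t/\nu$ with $t=\eta/6$, and write $w=1-1/\nu$. Since $(1-\nu^{-j})^2\le jw$ and $1-\nu^{-2}=w(2-w)$, the logarithm of (6) is at most

$$d\left(\sum_{j\ge1}\frac{t^j}{2j}(1-\nu^{-j})^2+\frac{t(1-\nu^{-2})}{2(1-t)}\right)\le dw(t+3t^2)=2m(t+3t^2).$$

Also $K\ln z\ge2tK/\nu=2t(1+\eta)m$. By Markov's inequality, $\|\psi_\omega-V\|^2\le e^{2m(3t^2-\eta t)}=e^{-\eta^2m/6}$.

ii) A Gaussian integration shows that $\mathbb E\,\psi_\omega(\xi)\psi_\omega(\xi')$ equals $(1-\lambda)^d$ times (5) at $z=\lambda$, that is, at $\tau=1/\nu$. Hence

$$\mathbb E\|P_W\psi_\omega\|^2=\sum_\alpha p_\alpha\|P_Wh_\alpha\|^2.$$

The indices with $|\alpha|\ge(1-\eta)kd$ have $p_\alpha\le e^{-d(S-\eta S_*)}$, and give the first term of the bound. Under the law $(p_\alpha)$, the $\alpha_i$ are independent, with mean $k$ and second moment $k\nu$. Thus $\mathbb Ee^{-t\alpha_i}\le e^{-tk+t^2k\nu/2}$ for $t>0$. Taking $t=\eta/\nu$ shows that the other indices have total mass at most $e^{-\eta^2m/2}$. □

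### B. Proof of Theorem 3

Let $s=r/\sqrt d$, and let $m$ be as in Lemma 1. Then $m=2r^2/(\nu^2+\nu)$ is of order $\min(r^2,d)$. By the assumptions and (2),

$$\ln r=o(m),\qquad m=O(d\,\Theta(\nu)). \tag{7}$$

In particular, $e^{-cm}$ is negligible for every $c>0$.

In the lower bounds, we may replace the uniform distribution on the sphere by $\omega\sim N(0,s^2I)$. Indeed, let $F(\omega)\ge0$ be $1$-Lipschitz with $\mathbb EF\le\rho^2$. Its spherical means are $1$-Lipschitz in the radius, and $\Pr(||\omega|-r|\le\rho)\ge c\min(1,\rho/s)$ with an absolute constant $c$. So the mean of $F$ over $|\omega|=r$ is $O(\rho+\rho^2+s\rho)$, which is negligible when $\rho$ is. Both $[c_\omega]_n$ and $\|P_Wc_\omega\|$ are $1$-Lipschitz.

Statement iii) now follows from Lemma 1, applied with $\eta/2$. For i) and ii), by passing to subsequences we may assume that either $\nu\to1$ or $\inf\nu>1$.

*Proof of i).* If $\nu\to1$, then $S\sim\Theta$. It suffices to extend an orthonormal basis of the subspace given by iii) with $\eta/2$.

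Assume that $\inf\nu>1$, and work with the functions $\psi_\omega$. Fix a small $\zeta>0$. Below, $c$ denotes positive constants depending only on $\zeta$, and $d$ is large. It suffices to treat the points $\omega$ of an $e^{-d}$-net of the ball $|\omega|\le r$. Such a net can be chosen with $e^{O(d^2)}$ points.

Divide $\mathbb R^d$ into the shells

$$A_l=\{\xi:l\zeta\le2|\xi|/\sqrt d<(l+1)\zeta\},\qquad l=0,1,\ldots.$$

Call $l$ *relevant* to $\omega$ if $\nu(|\omega|)-2\zeta<l\zeta<\nu(|\omega|)+\zeta$. At most three indices are relevant to a given $\omega$. The function $\psi_\omega^2$ is the density of $N(\omega,I/4)$, under which $\mathbb E|\xi|^2=d\,\nu(|\omega|)^2/4$. By (F2), the norm of $\psi_\omega$ is at most $e^{-cd}$ outside the relevant shells. The same holds outside the ball $B_\omega$ with center $\omega$ and radius $(1+\zeta)\sqrt d/2$.

We construct an orthonormal basis of each $L_2(A_l)$, and let $E$ be their union. If $l$ is relevant to no net point, any basis will do. Otherwise put $\nu_l=(l+3)\zeta$. For each net point $\omega$ to which $l$ is relevant,

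$$\nu(|\omega|)+\zeta<\nu_l<\nu+4\zeta.$$

Apply Lemma 1 i) with $\nu_l$ and $\zeta$, and restrict the functions of the resulting space to $A_l$. We obtain a rotation-invariant space $V_l\subset L_2(A_l)$ of dimension $D\le e^{d(S(\nu_l)+\zeta)}$. The projection $f_\omega$ of $\psi_\omega|_{A_l}$ onto $V_l$ is within $e^{-cd}$ of $\psi_\omega|_{A_l}$. Therefore its norm outside $B_\omega$ is also at most $e^{-cd}$.

Let $v_1,\ldots,v_D$ be an orthonormal basis of $V_l$, and put $\varrho=D^{-1}\sum_iv_i^2$. This probability density does not depend on the choice of basis, so it is radial. A ball of radius $R'$ covers at most a fraction $(R'/R)^{d-1}$ of a sphere of radius $R$, because surface area is monotone on convex bodies. Since $l\zeta\ge(1-3\zeta)\nu_l$, we get

$$\int_{B_\omega}\varrho\le\left(\frac{1+\zeta}{(1-3\zeta)\nu_l}\right)^{d-1}. \tag{8}$$

Draw $M=\lceil De^{3\zeta d}\rceil$ independent points $\xi_i$ from $\varrho$. Define $\Lambda:V_l\to\mathbb R^M$ by

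$$(\Lambda f)_i=f(\xi_i)/\sqrt{M\varrho(\xi_i)}.$$

Then $\Lambda^*\Lambda$ has mean $I$, and is a sum of independent positive semidefinite matrices of norm $D/M$. By (F3) and (F4), each of the following inequalities fails with probability at most $2D\exp(-e^{\zeta d}/3)$:

$$\|\Lambda^*\Lambda-I\|\le e^{-\zeta d},$$
$$\sum_{i:\,\xi_i\notin B_\omega}(\Lambda f_\omega)_i^2\le2\int_{A_l\setminus B_\omega}f_\omega^2+e^{-\zeta d},\qquad \#\{i:\xi_i\in B_\omega\}\le2M\int_{B_\omega}\varrho+e^{\zeta d}.$$

Both $D$ and the size of the net are $e^{O(d^2)}$. So some sample satisfies all these inequalities, for all net points to which $l$ is relevant.

The map $U=\Lambda(\Lambda^*\Lambda)^{-1/2}$ is an isometry of $V_l$ into $\mathbb R^M\subset l_2$, and $\|U-\Lambda\|\le e^{-\zeta d}$. The orthogonal complements of $V_l$ and $UV_l$ are separable and infinite-dimensional. Hence $U$ extends to a unitary map from $L_2(A_l)$ onto $l_2$. Our basis of $L_2(A_l)$ is the preimage of the standard basis.

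In this basis, the coefficient sequence of $f_\omega$ is $Uf_\omega$. Keeping the indices $i$ with $\xi_i\in B_\omega$ leaves an error of at most $e^{-cd}$. By (8), the number of terms kept is at most

$$\nu_l\,e^{d(S(\nu_l)-\ln\nu_l+O(\zeta))}\le e^{d(\Theta(\nu+4\zeta)+O(\zeta)+o(1))}.$$

Adding the relevant shells multiplies this number by at most three. The function $\Theta$ is uniformly continuous and $\inf\Theta(\nu)>0$, so a small enough $\zeta$ gives i).

*Proof of ii).* Let $\omega\sim N(0,s^2I)$ and $a_j(\omega)=\langle c_\omega,g_j\rangle$. Let $C_j$ be the set of $\omega$ for which $|a_j(\omega)|$ is among the $n$ largest coefficients, with ties broken by index. Then

$$\sum_j1_{C_j}=n,\qquad \mathbb E[c_\omega]_n^2=\sum_j\mathbb E\,a_j^21_{C_j},\qquad \sum_j\mathbb E\,a_j^2=1.$$

We shall call $j$ *heavy* when $C_j$ is large. The heavy indices contribute at most $\mathbb E\|P_Wc_\omega\|^2$, where $W$ is the fixed subspace spanned by the corresponding $g_j$.

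*Case $\nu\to1$.* Call $j$ heavy if $\Pr(C_j)>e^{-15r^2}$. By (2), $r^2=o(d\Theta)$. So there are at most $ne^{15r^2}\le e^{(1-\eta/2)dS}$ heavy indices, and by Lemma 1 ii) their contribution is negligible.

Let $a_j'$ be the part of the Hermite expansion of $a_j$, in the variable $\omega$, of degree greater than $5r^2$. For fixed $x$, the squared norms of the Hermite components of $\omega\mapsto c_\omega(x)$ form the Poisson distribution with mean $s^2|x|^2$. Parseval's identity and Markov's inequality give, for large $d$,

$$\sum_j\|a_j'\|^2\le2^{-5r^2}\int e^{s^2|x|^2}d\gamma=2^{-5r^2}(1-2s^2)^{-d/2}\le e^{-r^2}.$$

If $j$ is not heavy, Hölder's inequality and (F1) give

$$\|a_j1_{C_j}\|\le\|a_j'\|+e^{-15r^2/4}\,3^{5r^2/2}\|a_j\|\le\|a_j'\|+e^{-r^2}\|a_j\|.$$

The sum of the squares of these norms is negligible.

*Case $\inf\nu>1$.* Let $\zeta=\frac\eta5\inf\Theta(\nu)$. Let $\varphi$ be the density of $\omega$, and put $u_j=a_j\sqrt\varphi$. The Fourier transform $\chi$ of $\sqrt\varphi$ is real, and $\chi^2$ is the density of $N(0,I/(4s^2))$. For fixed $x$, the Fourier transform of $c_\omega(x)\sqrt{\varphi(\omega)}$ has squared modulus $\frac12(\chi(y-x)^2+\chi(y+x)^2)$. By Parseval's identity in $x$, the function $\sum_j|\hat u_j|^2$ is therefore the centered Gaussian density with covariance

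$$\left(1+\frac1{4s^2}\right)I=\frac{\nu^2}{4s^2}I.$$

Let $Q$ and $B$ be the balls about the origin with radii $(1+\zeta)s\sqrt d$ and $(1+\zeta)\frac\nu{2s}\sqrt d$. By (F2), both $\Pr(\omega\notin Q)$ and $\sum_j\|1_{B^c}\hat u_j\|_2^2$ are at most $e^{-\zeta^2d/2}$. So we may replace each $C_j$ by $C_j\cap Q$, and then $\sum_j|C_j|=n|Q|$. A ball of radius $R\sqrt d$ has volume at most $(2\pi eR^2)^{d/2}$, whence

$$|Q||B|\le(\pi e\nu)^de^{2\zeta d}.$$

Call $j$ heavy if $|C_j||B|>(\pi e)^de^{-\zeta d}$. There are at most $n\nu^de^{3\zeta d}\le e^{d(S-2\zeta)}$ heavy indices. By Lemma 1 ii), applied with $\zeta$, their contribution is negligible. For the other indices, (4) with $\beta=\sqrt\zeta/4$ gives

$$\|1_{C_j}u_j\|_2\le\|1_{B^c}\hat u_j\|_2+e^{-\zeta^{3/2}d/5}\|u_j\|_2.$$

Again the sum of the squares is negligible. □

### C. Proof of Theorem 4

Fix $\eta\in(0,1)$. By (2) and continuity, replacing $\Omega$ by $(1\pm\eta)\Omega$ changes $S(\nu(\Omega))$ and $\Theta(\nu(\Omega))$ by factors that tend to $1$ as $\eta\to0$, uniformly in $\Omega$ and $d$. So it suffices to prove the bounds at these two radii. Negligible quantities are smaller than every power of $\varepsilon$.

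*Upper bounds.* Let $r=(1+\eta)\Omega$ and $Y=r\,B(\{c_\omega:|\omega|\le r\})$. We claim that there is $\eta'>0$, depending only on $\eta$, such that for large $d$

$$\delta(B(G),Y)\le(1-\eta')\varepsilon. \tag{9}$$

Since $Y$ is convex and symmetric, it suffices to consider the elements of $G$.

The elements of $T_d$ with $|\omega|\le r$ lie in $Y$. The others have norm at most $(1+o(1))/(\sqrt2\,r)=(1+o(1))\varepsilon/(1+\eta)$.

For $H_d$, put

$$\vartheta_r(t)=\frac12+\frac1\pi\int_0^r\frac{\sin ut}u\,du.$$

By Plancherel's theorem, $\int(\vartheta-\vartheta_r)^2dt=1/(\pi r)$. The one-dimensional Gaussian density is at most $1/\sqrt{2\pi}$, so

$$\|\vartheta(v\cdot x+b)-\vartheta_r(v\cdot x+b)\|^2\le\frac1{\pi\sqrt{2\pi}\,r}=\frac{\varepsilon^2}{1+\eta}.$$

If $|b|\le r$, deleting the frequencies $u\le r^{-2}$ changes $\vartheta_r(v\cdot x+b)$ by at most $1/r=o(\varepsilon)$ in norm. What remains is a mixture of plane waves of total weight at most $\frac12+\frac3\pi\ln r$, and so lies in $Y$. If $|b|>r$, the perceptron is within $e^{-r^2/4}$ of $0$ or of $c_0=1$. This proves (9).

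Take $E$ and $n$ from Theorem 3 i). Each $c_\omega$ with $|\omega|\le r$ is at negligible distance from a function with $l_1$ norm at most $\sqrt n$. By (9) and convexity, every $f\in B(G)$ is within $(1-\eta'/2)\varepsilon$ of some $h$ with $\|h\|_{1,E}\le r\sqrt n$. Theorem 2 and (7) give

$$n_{\rm orth}(G,\varepsilon)\le\left\lceil\frac{nr^2}{(\eta'\varepsilon)^2}\right\rceil\le e^{(1+\eta+o(1))d\Theta(\nu(r))}.$$

The upper bound on $n_{\rm fix}$ follows directly from (9) and Theorem 3 iii).

*Lower bounds.* Let $r=(1-\eta)\Omega$, let $E$ be any orthonormal basis, and let $n\le e^{(1-\eta)d\Theta(\nu(r))}$.

For $T_d$, Theorem 3 ii) gives $\omega$ with $|\omega|=r$ and $[c_\omega]_n=o(1)$. The function $c_\omega/(\sqrt2(1+r))$ belongs to $T_d$. By (1), its distance from $\operatorname{span}_nE$ is $(1+o(1))\varepsilon/(1-\eta)$, which exceeds $\varepsilon$ for large $d$.

For $H_d$, let $L=2/\eta$. For a unit vector $v$, put $f_v(x)=\vartheta(v\cdot x)$ and

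$$w_v(x)=\frac1\pi\int_r^{Lr}\frac{\sin(u\,v\cdot x)}u\,du,\qquad \sigma^2=\frac{1-1/L}{\pi\sqrt{2\pi}\,r}=\frac{1-\eta/2}{1-\eta}\,\varepsilon^2.$$

Plancherel's theorem gives $\|w_v\|\le\sigma$. Integration by parts gives $\int_0^\infty e^{-t^2/2}\sin(ut)\,dt\sim1/u$ as $u\to\infty$, so $\langle f_v,w_v\rangle=(1+o(1))\sigma^2$.

Since $\Theta$ increases, Theorem 3 ii) applies along every sequence of radii in $[r,Lr]$, and hence uniformly on this interval. As $\sin(\omega\cdot x)=(c_\omega-c_{-\omega})/2$, the mean of $[w_v]_n$ over $v$ is negligible. Choose $v$ for which $[w_v]_n$ is at most this mean. If $P$ is the projection onto the span of any $n$ elements of $E$, then

$$\sigma\|f_v-Pf_v\|\ge\langle f_v-Pf_v,w_v\rangle\ge\langle f_v,w_v\rangle-[w_v]_n=(1+o(1))\sigma^2.$$

Thus $\|f_v-\operatorname{span}_nE\|>\varepsilon$ for large $d$.

The same two arguments, with Theorem 3 iii) and $P=P_W$, give the lower bounds on $n_{\rm fix}$. □

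### D. Proof of Theorem 5

Write $Q_t=[-t,t]^d$, and let $\psi'=1_{Q_b}\psi$ and $R=bd$. For $g_j\in E$, put

$$F_j(a)=\langle\psi'(\cdot-a),1_{Q_{R+b}}\,g_j\rangle.$$

For $a\in Q_R$, these are the coefficients of $\psi'(\cdot-a)$ with respect to $E$. By Bessel's inequality and Fubini's theorem, $\sum_j\|F_j\|_2^2\le|Q_{R+b}|$.

Each $F_j$ is a convolution of two functions of norm at most $1$, so $\|\hat F_j\|_1\le(2\pi)^{d/2}$. Let $\beta=\frac14d^{-1/3}$, with $p$ and $q$ as in (3). Since $\|\hat F_j\|_p\le\|\hat F_j\|_1^{2\beta}\|\hat F_j\|_2^{2/q}$, inequality (3) gives

$$\|F_j\|_q^q\le\kappa^q\|F_j\|_2^2,\qquad \kappa=(2/e)^{\beta d}e^{1/64}.$$

Sum over $j$ and average over $Q_R$. We find $a\in Q_R$ with $\sum_j|F_j(a)|^q\le\kappa^q(1+1/d)^d\le e\kappa^q$. By Hölder's inequality,

$$[\psi'(\cdot-a)]_n\le n^\beta\kappa\,e^{1/q}\le e^{-9/4+1/64+1/2}<\tfrac14.$$

Hence $[\psi(\cdot-a)]_n\le1/2$, and (1) completes the proof. □

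### E. Proof of Corollary 2

Let $\varphi$ be the density of $\mu$, and let $\psi$ be the Fourier transform of $\sqrt\varphi$. The isometry $f\mapsto\widehat{f\sqrt\varphi}$ sends $e^{i\omega\cdot x}$ to $\psi(\cdot-\omega)$. Since $(\sqrt y-\sqrt{y'})^2\le|y-y'|$, Plancherel's theorem gives

$$\int|e^{it\xi_k}-1|^2|\psi(\xi)|^2d\xi\le J|t|,\qquad k=1,\ldots,d.$$

When $|\xi_k|\ge b$, the mean of $|e^{it\xi_k}-1|^2$ over $t\in[0,2/b]$ is at least $1$. So the squared norm of $\psi$ outside $[-b,b]^d$ is at most $dJ/b$, and Theorem 5 applies with $b=16dJ$ and with $2n$ terms.

We obtain $\omega$ with $|\omega|\le16Jd^{5/2}$ such that $e^{i\omega\cdot x}$ is at distance at least $\sqrt3/2$ from every complex combination of $2n$ elements of $E$. Therefore one of $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$, call it $f$, is at distance at least $\sqrt{3/8}>0.6$ from $\operatorname{span}_nE$. Since $f/(1+|\omega|)\in T_d$, the bound for $T_d$ follows.

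Write $\omega=|\omega|v$ with $|v|=1$, and let $f'=f\,1_{\{-4\le v\cdot x<4\}}$. By Chebyshev's inequality, $\|f-f'\|\le1/4$. As a function of $v\cdot x$, $f'$ has compact support and total variation at most $8|\omega|+2$. Hence $f'/(8|\omega|+2)\in B(H_d)$, and

$$\delta(B(H_d),\operatorname{span}_nE)\ge\frac{0.35}{8|\omega|+2}\ge\frac1{400\,(1+Jd^{5/2})}.\qquad\square$$

## REFERENCES

[1] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," in *Séminaire d'Analyse Fonctionnelle*. Palaiseau, France: École Polytechnique, 1980–1981.

[2] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, vol. 20, pp. 608–613, 1992.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

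[4] V. Kůrková and M. Sanguineti, "Comparison of worst case errors in linear and neural network approximation," *IEEE Trans. Inform. Theory*, vol. 48, pp. 264–275, 2002.

[5] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, pp. 481–537, 2024.

[6] L. Wu and J. Long, "A spectral-based analysis of the separation between two-layer neural networks and linear methods," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] H. N. Mhaskar and C. A. Micchelli, "Dimension-independent bounds on the degree of approximation by neural networks," *IBM J. Res. Devel.*, vol. 38, pp. 277–283, 1994.

[8] V. Kůrková, P. Savický, and K. Hlaváčková, "Representations and rates of approximation of real-valued Boolean functions by neural networks," *Neural Networks*, vol. 11, pp. 651–659, 1998.

[9] V. Kůrková and M. Sanguineti, "Bounds on rates of variable-basis and neural-network approximation," *IEEE Trans. Inform. Theory*, vol. 47, pp. 2659–2665, 2001.

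[10] R. A. DeVore, "Nonlinear approximation," *Acta Numer.*, vol. 7, pp. 51–150, 1998.

[11] D. L. Donoho, "Orthonormal ridgelets and linear singularities," *SIAM J. Math. Anal.*, vol. 31, pp. 1062–1099, 2000.

[12] B. S. Kashin, "Approximation properties of complete orthonormal systems," *Trudy Mat. Inst. Steklov.*, vol. 172, pp. 187–191, 1985.

[13] D. L. Donoho, "Unconditional bases are optimal bases for data compression and for statistical estimation," *Appl. Comput. Harmon. Anal.*, vol. 1, pp. 100–115, 1993.

[14] T. Mao and J. Xu, "Do neural networks really beat the curse of dimensionality? A bit-complexity view," arXiv:2608.01357, 2026.

[15] D. Elbrächter and P. Petersen, "Compositional approximation can strictly outperform superpositional approximation," arXiv:2606.08727, 2026.

[16] W. Beckner, "Inequalities in Fourier analysis," *Ann. Math.*, vol. 102, pp. 159–182, 1975.

[17] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, pp. 906–931, 1989.

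[18] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, vol. 3, pp. 181–203, 2017.

[19] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, pp. 157–185, 2004.

[20] A. S. Holevo, *Quantum Systems, Channels, Information*. Berlin, Germany: De Gruyter, 2012.

[21] S. Janson, *Gaussian Hilbert Spaces*. Cambridge, U.K.: Cambridge Univ. Press, 1997.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
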